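# No Branching without Concentration: Uniqueness for the Evolution of Measures in Nonsmooth Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies when the continuity equation determines the evolution of a probability measure under the inclusion $\dot x\in f(t,x)-B(t,x)A(t,x)$. Here $A$ is an everywhere defined maximal monotone operator and $B$ is a matrix with no symmetry or sign condition, so trajectories may branch. We prove that if the continuity equation has one solution with bounded density, then almost every initial point has exactly one trajectory. In that case there is no other measure solution, however singular, and regularization, time stepping and the moment-SOS hierarchy all converge to the same law. It follows that Hamiltonian inclusions with finite convex or concave-convex Hamiltonians, and the characteristics of an arbitrary convex body, have unique trajectories almost everywhere. We also classify the constant matrices $B$ for which $\dot x\in f-B\,\partial H(x)$ is well posed for all Lipschitz $f$, all convex $H$ and all absolutely continuous initial laws: either $B$ is symmetric positive definite, or $B+B^\top$ is negative semidefinite.

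**Keywords:** Nonsmooth dynamical systems, continuity equation, maximal monotone operators, Hamiltonian inclusions.

## 1. Introduction

A nonsmooth system with a random initial condition can be described by a linear equation for the law of its state. Building on Souaiby et al. (2023), Chhatoi et al. (2024) gave three constructions of this law for the sweeping process: superposition of trajectories, Moreau–Yosida regularization and time stepping. These constructions agree because monotonicity makes every trajectory unique.

In this article we ask what remains when trajectories are not unique. We consider

$$\dot x(t)\in F(t,x(t)),\qquad F(t,x):=f(t,x)-B(t,x)A(t,x),\tag{1}$$

where $A(t,\cdot)$ is maximal monotone and $B$ is an arbitrary matrix field. This class contains relay and Lur'e systems whose output matrix has full row rank (Brogliato and Tanwani, 2020), with no passivity hypothesis. It also contains nonsmooth Hamiltonian systems. For constant symmetric positive definite $B$, uniqueness is classical (Brezis, 1973). Without symmetry it is known to fail in closely related complementarity systems (Bernard and El Kharroubi, 1991; Stewart, 2009).

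The continuity equation of (1) is satisfied by every superposition of trajectories. It is therefore a predictive model only if, for almost every initial point, the trajectory is unique among *all* solutions of (1).

The theory of DiPerna and Lions (1989) and Ambrosio (2004) does not decide this question, nor do its refinements by Bianchini and Bonicatto (2020) and Ambrosio et al. (2026). These works compare families of trajectories whose laws have densities. The distinction matters: for $p<n$, a divergence-free $W^{1,p}$ field can have several trajectories from a set of initial points of positive measure (Brué et al., 2021), even if it is continuous (Kumar, 2024). Almost everywhere uniqueness is known for $W^{1,p}$ fields with $p>n$ (Caravenna and Crippa, 2021), and for gradients in the Lorentz space $L^{n,1}$ (Brué et al., 2021), under bounds on the compression. It is also known for expansive one-sided Lipschitz fields, which correspond to $B=-I$ (Cardaliaguet and Souganidis, 2022; Lions and Seeger, 2024). In general the field in (1) is in none of these classes. Its derivative can have jump and Cantor parts, and it need not be one-sided Lipschitz in either direction of time.

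The main contribution of this article is to show that, in (1), **trajectories almost surely do not branch until the density along them has become unbounded** (Theorem 1 and Corollary 1). No sign condition is placed on $B$ or on the divergence.

We then draw three consequences. First, one bounded solution is enough to make all three formalisms agree (Theorem 2). Second, almost everywhere uniqueness holds whenever the divergence is bounded from below (Theorem 3). This covers convex Hamiltonians and gives a measure-preserving characteristic flow on every convex body (Theorem 5). Third, we find exactly which matrices $B$ make the subgradient inclusion well posed for all absolutely continuous initial laws (Theorem 4).

The proof uses several earlier ideas. Anisotropic kernels go back to Bouchut (2001). Their combination with the rank-one theorem of Alberti (1993) is due to Ambrosio (2004), and Hauray and Le Bris (2011) gave a Lagrangian version. Comparing a typical trajectory with an arbitrary one follows Caravenna and Crippa (2021) and Brué et al. (2021), and the set of branching points is considered by Jabin (2010). We add two ingredients. One is an anisotropic estimate valid for every pair of points near a trajectory, rather than on average. The other is a volume count that handles the expansive part of the singular derivative.

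## 2. Preliminaries and Overview

We write $\mathbb B$ for the closed unit ball, $\mathcal L^n$ for Lebesgue measure, $|E|=\mathcal L^n(E)$ and $s_+=\max\{s,0\}$. Matrices carry the Frobenius norm, and $|\mu|$ is the total variation of a measure $\mu$.

### 2.1. Trajectories

The following assumptions are in force on a fixed interval $[0,T]$.

**Assumption 1.** The maps $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ and $B:[0,T]\times\mathbb R^n\to\mathbb R^{n\times n}$ are Borel and $L$-Lipschitz in $x$, with $|f|\le L(1+|x|)$ and $|B|\le L$.

**Assumption 2.** For each $t$, the operator $A_t=A(t,\cdot)$ is maximal monotone on $\mathbb R^n$ and has nonempty values. The graph of $A$ is Borel, and $|\xi|\le L(1+|x|)$ for $\xi\in A(t,x)$.

Then $F$ has compact convex values and is upper semicontinuous in $x$. Let $\Gamma\subset C([0,T];\mathbb R^n)$ be the set of absolutely continuous solutions of (1), and $\Gamma(a)$ the set of those with $x(0)=a$. We use two classical facts (Deimling, 1992, Sections 5 and 7).

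- **(F1)** If equi-Lipschitz curves $x_j$ converge uniformly to $x$ and $\operatorname{dist}(\dot x_j(t),F(t,x(t)))\to0$ for a.e. $t$, then $x\in\Gamma$.
- **(F2)** The set $\Gamma(a)$ is nonempty, compact and connected, and it depends upper semicontinuously on $a$.

Define the *branching time* and the *uniqueness set* by

$$\tau(a):=\max\{t\le T:\text{all curves in }\Gamma(a)\text{ agree on }[0,t]\},\qquad R:=\{\tau=T\}.$$

The diameter of $\Gamma(a)|_{[0,t]}$ is upper semicontinuous in $a$. Hence each set $\{\tau\ge t\}$ is a $G_\delta$, and $\tau$ is Borel. For $a\in R$ we denote the solution by $X_t(a)$. It is continuous in $a\in R$ by (F2).

A sequence of Borel vector fields $v_j$ is called *consistent* if it satisfies a uniform linear growth bound and

$$\operatorname{dist}(v_j(t,y_j),F(t,y))\to0\quad\text{for every }t,\text{ whenever }y_j\to y.$$

By upper semicontinuity and convexity of the values, spatial mollifications of $F$ are consistent. So is any fixed Borel selection of $F$.

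### 2.2. Superposition Principle

Let $\mu_0$ be a compactly supported probability measure. The continuity equation of (1) asks for compactly supported nonnegative measures $\hat\mu$ and $\mu_T$, with $\hat\mu$ carried by the graph of $F$, such that

$$\int\big[\partial_t\varphi+\nabla_x\varphi\cdot v\big]\,d\hat\mu(t,x,v)=\int\varphi(T,\cdot)\,d\mu_T-\int\varphi(0,\cdot)\,d\mu_0\quad\text{for all }\varphi\in C^1.\tag{2}$$

Let $e_t(x)=x(t)$. For each solution of (2) there is a probability measure $\eta$ on $\Gamma$ such that the curve $\mu_t=(e_t)_\#\eta$ joins $\mu_0$ to $\mu_T$, and $dt\otimes\mu_t$ is the $(t,x)$-marginal of $\hat\mu$. This is the superposition principle (Ambrosio et al., 2005, Lemma 8.1.2 and Theorem 8.2.1), applied to the conditional mean of $v$; see Chhatoi et al. (2024, Section 3). Conversely, every probability measure on $\Gamma$ with initial law $\mu_0$ gives a solution of (2). We call $(\mu_t)$ a *measure solution*.

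In particular, if $\mu_0(R)=1$, then $(X_t)_\#\mu_0$ is the only measure solution.

### 2.3. Derivatives of Monotone Operators

The operator $A_t$ is single-valued almost everywhere and locally of bounded variation, with local bounds independent of $t$. Moreover, $\langle DA_t\,w,w\rangle$ is a nonnegative measure for each $w\in\mathbb R^n$ (Alberti and Ambrosio, 1999).

Let $D^sA_t$ be the singular part of $DA_t$. The theorem of Alberti (1993) states that its density with respect to $|D^sA_t|$ has rank one almost everywhere. A rank-one matrix of unit norm with nonnegative quadratic form equals $\bar\nu\otimes\bar\nu$ for some unit vector $\bar\nu$. Thus

$$dt\otimes D^sA_t=(\bar\nu\otimes\bar\nu)\,\sigma,\qquad \sigma:=dt\otimes|D^sA_t|,\qquad|\bar\nu(t,x)|=1.\tag{3}$$

## 3. Uniqueness of Measure Solutions

### 3.1. Main Result

**Theorem 1.** *Consider system (1) under Assumptions 1 and 2. Let $\eta$ be a finite nonnegative measure on $\Gamma$ such that, for some $M<\infty$,*

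$$(e_t)_\#\eta\le M\mathcal L^n\quad\text{for all }t\in[0,T].\tag{4}$$

*Then $\Gamma(x(0))=\{x\}$ for $\eta$-almost every $x$. In particular, a measure solution with uniformly bounded density is the only measure solution with its initial law.*

The theorem has a pathwise form that applies to every measure solution.

**Corollary 1.** *Let $\eta$ be any probability measure on $\Gamma$, let $\mu_t=(e_t)_\#\eta$, and let*

$$\rho_t(y):=\limsup_{j\to\infty}\frac{\mu_t(y+j^{-1}\mathbb B)}{|j^{-1}\mathbb B|}\in[0,\infty].$$

*For $\eta$-almost every $x$, the function $s\mapsto\rho_s(x(s))$ is essentially unbounded on $[0,t]$ for every $t\in(\tau(x(0)),T]$.*

*Proof.* Fix a rational $t\in(0,T)$ and an integer $M$. Let $\eta'$ be the restriction of $\eta$ to the curves with $\rho_s(x(s))\le M$ for a.e. $s\le t$. By Fubini's theorem and differentiation of measures,

$$(e_s)_\#\eta'\le\mu_s|_{\{\rho_s\le M\}}\le M\mathcal L^n\quad\text{for a.e. }s\le t.$$

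The bound $(e_s)_\#\eta'\le M\mathcal L^n$ extends to all $s\le t$ by narrow continuity. Theorem 1 on $[0,t]$ gives $\tau(x(0))\ge t$ for $\eta'$-almost every $x$. There are countably many pairs $(t,M)$, so the claim follows. ∎

We prove Theorem 1 with the help of four lemmas, after a localization. It suffices to treat initial points in a fixed ball. By Gronwall's lemma, the solutions from these points stay in a larger ball. Multiply $f$ and $B$ by a smooth compactly supported function $\chi(x)\in[0,1]$ that equals $1$ on the larger ball. This does not change the sets $\Gamma(a)$ in question.

For the rest of this section we therefore assume that $f$ and $B$ vanish outside a compact subset of an open ball $Q$, and that $x(0)\in Q$ for $\eta$-a.e. $x$. A solution that meets $Q$ then lies in $Q$ at all times. Constants $C,C_1,c$ depend only on $n$, on $Q$ and on the bounds for the localized data.

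### 3.2. Estimates in Flat Ellipsoids

Fix a unit vector $\nu$ and $\delta\in(0,1]$, and put

$$\Pi:=I-\nu\otimes\nu,\qquad\Lambda:=\nu\otimes\nu+\delta\Pi,\qquad\|w\|:=|\Lambda w|,\qquad E_r:=\{w:\|w\|\le r\}.$$

For a vector $w$ we write $w_1=\langle w,\nu\rangle$ and $w'=\Pi w$. The first lemma is proved in the Appendix.

**Lemma 1.** *Let $U$ be maximal monotone with domain $\mathbb R^n$. For all $\xi,\zeta\in U(\mathbb B)$,*

$$|\xi-\zeta|\le c_n|DU|(3\mathbb B),\qquad|\Pi(\xi-\zeta)|\le c_n\big(\delta\,|DU|(3\mathbb B)+\delta^{-1}|\Pi DU|(3\mathbb B)\big),$$

*where $c_n$ depends only on $n$.*

Let $b(t,x):=\langle B(t,x)\nu,\nu\rangle$, and define two measures on $\mathbb R^n$ by

$$\vartheta_t^\pm:=\big(\delta+(\mp b)_+\big)|DA_t|+\delta^{-3}\big(|\Pi DA_t|+|DA_t\Pi|\big)+\delta^{-1}\mathcal L^n.\tag{5}$$

**Lemma 2.** *There is $C_1$, independent of $\nu$ and $\delta$, with the following property. Let $x\in Q$, $0<r\le\delta^2$, $p,q\in x+E_r$, $v\in F(t,p)$ and $\tilde v\in F(t,q)$. Then, for both signs,*

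$$\pm\langle\Lambda(p-q),\Lambda(v-\tilde v)\rangle\le r^2g_r^\pm(t,x),\qquad g_r^\pm(t,x):=C_1\frac{\vartheta_t^\pm(x+E_{3r})}{|E_{3r}|}.$$

*Proof.* Write $v=f(t,p)-B(t,p)\xi$ and $\tilde v=f(t,q)-B(t,q)\zeta$, with $\xi\in A_t(p)$ and $\zeta\in A_t(q)$. Set $w=p-q$ and $d=\xi-\zeta$. Then $|w_1|\le2r$ and $|w'|\le2r/\delta$.

Freezing $B=B(t,x)$ and $b=b(t,x)$, we have $|v-\tilde v+Bd|\le Cr/\delta$ and

$$\langle\Lambda w,\Lambda Bd\rangle=b\,w_1d_1+w_1\langle\nu,Bd'\rangle+\delta^2\langle w',Bd\rangle.$$

The last two terms are bounded in absolute value by $Cr(|d'|+\delta|d_1|)$. Monotonicity gives $\langle w,d\rangle\ge0$, so

$$-2r|d'|/\delta\le w_1d_1\le2r|d_1|.$$

Combining these estimates,

$$\pm\langle\Lambda w,\Lambda(v-\tilde v)\rangle\le Cr\Big[\frac r\delta+\big(\delta+(\mp b)_+\big)|d_1|+\frac{|d'|}\delta\Big].\tag{6}$$

To bound $d$, consider the maximal monotone operator $U(y)=r^{-1}\Lambda^{-1}A_t(x+r\Lambda^{-1}y)$. Two elements of $U(\mathbb B)$ differ by $r^{-1}(d_1\nu+d'/\delta)$. Every matrix $P$ satisfies

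$$|\Lambda^{-1}P\Lambda^{-1}|\le|P|+\delta^{-2}(|\Pi P|+|P\Pi|),\qquad|\Pi\Lambda^{-1}P\Lambda^{-1}|\le\delta^{-2}|\Pi P|.$$

Let $\alpha$ and $\alpha'$ be the masses of $x+E_{3r}$ under $|DA_t|$ and under $|\Pi DA_t|+|DA_t\Pi|$, each divided by $|E_{3r}|$. Lemma 1 and a change of variables yield

$$|d_1|\le Cr(\alpha+\delta^{-2}\alpha'),\qquad|d'|/\delta\le Cr(\delta\alpha+\delta^{-3}\alpha').$$

Hence the right side of (6) is at most

$$Cr^2\big[\delta^{-1}+(\delta+(\mp b)_+)\alpha+\delta^{-3}\alpha'\big].$$

On $x+E_{3r}$, the function $b(t,\cdot)$ differs from $b(t,x)$ by at most $Cr/\delta\le C\delta$. We may therefore move the factor $\delta+(\mp b)_+$ inside the average, at the cost of a constant. ∎

Suppose that $x,p,q$ are solutions, that $x$ lies in $Q$, and that $p(t),q(t)\in x(t)+E_r$ on $[t_1,t_2]$. Integrating Lemma 2 gives

$$\pm\Big(\|p(t_2)-q(t_2)\|^2-\|p(t_1)-q(t_1)\|^2\Big)\le2r^2\int_{t_1}^{t_2}g_r^\pm(t,x(t))\,dt.\tag{7}$$

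The right side involves only the reference curve $x$. This is what allows $p$ and $q$ to be arbitrary solutions.

### 3.3. Backward Transport of Volume

**Lemma 3.** *For each $t\in[0,T]$ there is a nonnegative measure $\eta^t$ on $\Gamma$ such that*

$$(e_t)_\#\eta^t=\mathcal L^n|_Q,\qquad\big|(e_s)_\#\eta^t-\mathcal L^n|_Q\big|(\mathbb R^n)\le c\,(t-s)\quad\text{for }0\le s\le t.$$

*Proof.* Let $v_j$ be spatial mollifications of $F$, supported in $Q$. The fields $F(t,\cdot)$ have uniformly bounded variation, so $\int|\operatorname{div}v_j(t,\cdot)|\le c$. Let $Y_{s,t}:Q\to Q$ be the flow of $v_j$ from time $s$ to time $t$. Liouville's formula and a change of variables give

$$\int_Q|\det DY_{s,t}-1|\le\int_s^t\!\!\int_Q|\operatorname{div}v_j|(u,Y_{s,u})\det DY_{s,u}\,da\,du\le c\,(t-s).$$

Let $\eta_j^t$ be the measure on integral curves of $v_j$ whose marginal at time $t$ is $\mathcal L^n|_Q$. Its marginal at time $s$ has density $\det DY_{s,t}$ on $Q$. All these curves lie in one compact subset of $C([0,T];\mathbb R^n)$, so a subsequence of $\eta_j^t$ converges narrowly to some $\eta^t$.

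Each curve in the support of $\eta^t$ is a uniform limit of integral curves of the $v_j$, and so belongs to $\Gamma$ by (F1). The estimate passes to the limit by lower semicontinuity of the total variation. ∎

For $h=2^{-j}T$ and $s\in\{0,h,\dots,T-h\}$, let $m_{s,h}:=(e_s)_\#\eta^{s+h}$. Let $\theta_{s,h}$ be a Borel density of its absolutely continuous part. For almost every $a$,

$$|m_{s,h}-\theta_{s,h}(a)\mathcal L^n|(a+r\mathbb B)=o(r^n)\quad\text{as }r\to0.$$

Set $\theta_{s,h}=+\infty$ on a Borel null set containing the remaining points. Then, for all $\nu$ and $\delta$,

$$\theta_{s,h}(a)<\infty\quad\Longrightarrow\quad\lim_{r\to0}\frac{m_{s,h}(a+E_r)}{|E_r|}=\theta_{s,h}(a).\tag{8}$$

For a curve $x$, define

$$\Theta(x):=\liminf_{j\to\infty}\ \max_s\ \theta_{s,h}(x(s)).$$

Lemma 3 gives $|\{\theta_{s,h}>K\}|\le ch/(K-1)$ for $K>1$. We sum over the $T/h$ grid points and use (4) and Fatou's lemma. This gives $\eta\{\Theta>K\}\le McT/(K-1)$, and therefore

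$$\Theta<\infty\quad\eta\text{-almost everywhere}.\tag{9}$$

### 3.4. The Cost of Branching

**Lemma 4.** *Let $K\ge1$ be an integer, $N=2^nK$ and $\kappa=1/(128N^2)$. Let $x$ be a solution in $Q$ with $\tau:=\tau(x(0))<T$ and $\Theta(x)<K$. For all $\nu,\delta$, every neighborhood $I$ of $\tau$ in $[0,T]$, and both signs,*

$$\liminf_{r\to0}\int_Ig_r^\pm(t,x(t))\,dt\ge\kappa.$$

*Proof.* *Upper sign.* There are $y\in\Gamma(x(0))$ and $t_1>\tau$ with $[\tau,t_1]\subset I$ and $y(t_1)\ne x(t_1)$. For small $r$, apply (7) to $y$ and $x$, from time $\tau$ to the first time when $\|y-x\|=r$. This gives $\int_Ig_r^+\ge1/2$.

*Lower sign.* Since $\Theta(x)<K$, there is a grid interval $[s,s']\subset I$, with $s'=s+h$, such that

$$s\le\tau<s',\qquad\theta_{s,h}(x(s))<K.$$

Suppose that $\int_s^{s'}g_r^-(t,x(t))\,dt\le\kappa$ along a sequence $r\to0$. Fix a small $r$ in this sequence and put $\varepsilon=r/(8N)$, so that $2\kappa r^2=\varepsilon^2$. By (7), two solutions $p,q$ that stay in the tube $x(\cdot)+E_r$ on $[t,s']\subset[s,s']$ satisfy

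$$\|p(t)-q(t)\|^2\le\|p(s')-q(s')\|^2+\varepsilon^2.\tag{10}$$

Take $q=x$ and note that $r^2/4+\varepsilon^2<r^2$. Following $p$ backward from $s'$, we see that it cannot reach the boundary of the tube. Thus

$$\|p(s')-x(s')\|\le r/2\quad\Longrightarrow\quad p\text{ stays in the tube on }[s,s'].\tag{11}$$

As $\tau<s'$, some $y\in\Gamma(x(0))$, chosen independently of $r$, differs from $x$ on $[s,s']$. For small $r$ it leaves the tube, so (11) forces $\|y(s')-x(s')\|>r/2$. Since $\Gamma(x(0))$ is connected, it contains solutions $y_1,\dots,y_N$ with

$$\|y_i(s')-x(s')\|=3i\varepsilon.$$

They all satisfy $y_i(s)=x(s)$, because $s\le\tau$.

The $N$ ellipsoids $y_i(s')+E_\varepsilon$ are disjoint. They lie in $x(s')+E_{r/2}$, and hence in $Q$ for small $r$. Let $p$ be any solution with $p(s')$ in the $i$-th ellipsoid. By (11), both $p$ and $y_i$ stay in the tube, and (10) gives $\|p(s)-x(s)\|\le\sqrt2\,\varepsilon$. The marginal of $\eta^{s'}$ at time $s'$ is $\mathcal L^n|_Q$, so

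$$m_{s,h}(x(s)+E_{2\varepsilon})\ge N|E_\varepsilon|=K|E_{2\varepsilon}|.$$

Letting $r\to0$ and using (8), we obtain $\theta_{s,h}(x(s))\ge K$, a contradiction. ∎

### 3.5. Proof of Theorem 1

By (9), it suffices to show for each integer $K$ that

$$\mathcal E:=\{x\in\Gamma:\ x(0)\in Q,\ \tau(x(0))<T,\ \Theta(x)<K\}$$

is $\eta$-null. Let $\beta$ be the image of $\eta|_{\mathcal E}$ under $x\mapsto(\tau,x(\tau))$, where $\tau=\tau(x(0))$. Thus $\beta$ is the distribution of the first branching point. Neither $\beta$ nor $\kappa$ depends on $(\nu,\delta)$.

*(1) Removal of the absolutely continuous part.* Fix $\nu$, $\delta$ and a sign. Split $dt\otimes\vartheta_t^\pm=\vartheta^a+\vartheta^s$ into its absolutely continuous and singular parts, and split $g_r^\pm=g_r^a+g_r^s$ accordingly.

The functions $g_r^a$ are averages of a locally integrable function over shrinking ellipsoids. They converge in $L^1([0,T]\times Q)$ to a function $g^a$. By (4), there is a sequence $r_i\to0$ such that, for $\eta$-a.e. $x$,

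$$g_{r_i}^a(\cdot,x(\cdot))\to g^a(\cdot,x(\cdot))\quad\text{in }L^1(0,T).$$

Let $x\in\mathcal E$ be such a curve, and let $I'\subset I$ be neighborhoods of its branching time. Lemma 4 gives

$$\liminf_i\int_Ig_{r_i}^s(t,x(t))\,dt\ge\kappa-\int_{I'}g^a(t,x(t))\,dt.$$

Shrinking $I'$, we see that the left side is at least $\kappa$.

*(2) A bound on the branching measure.* Let $Z\subset[0,T]\times Q$ be compact, and let $Z_\ell$ be its open $\ell$-neighborhood in $[0,T]\times\mathbb R^n$. By step (1), Fatou's lemma, (4) and Fubini's theorem,

$$\kappa\,\beta(Z)\le\liminf_i\iint(\mathbf 1_{Z_\ell}\,g_{r_i}^s)(t,x(t))\,dt\,d\eta\le M\liminf_i\int_{Z_\ell}g_{r_i}^s\le MC_1\vartheta^s(Z_{2\ell}).$$

Let $\ell\to0$. By inner regularity, (3) and (5),

$$\kappa\,\beta\le MC_1\big[\delta+(\mp b)_++2\delta^{-3}|\Pi\bar\nu|\big]\,\sigma.$$

*(3) Choice of the sign and of the ellipsoid.* The last inequality holds for both signs, and at each point one of $b_+$ and $(-b)_+$ vanishes. Hence $\beta\ll\sigma$ and

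$$\kappa\,\frac{d\beta}{d\sigma}\le MC_1\Big(\delta+2\delta^{-3}\sqrt{1-\langle\nu,\bar\nu\rangle^2}\Big)\quad\sigma\text{-a.e.}$$

Outside one $\sigma$-null set, this holds for all rational $\delta\in(0,1]$ and all $\nu$ in a countable dense subset of the sphere. At each remaining point let $\nu\to\bar\nu(t,x)$, and then let $\delta\to0$. We obtain $\beta=0$, so $\eta(\mathcal E)=0$.

The assertion about measure solutions now follows from Section 2.2. ∎

## 4. Regularization, Time Discretization and Moments

We return to the data before localization. One statement covers both approximation schemes, and it allows singular approximations of the initial law, such as finitely many particles.

**Theorem 2.** *Let $\mu_0$ be a compactly supported probability measure that has a measure solution with uniformly bounded density or, more generally, satisfies $\mu_0(R)=1$. Let $v_j$ be consistent, and let $\pi_j$ be Borel functions with $0\le\pi_j(t)\le t$ and $\pi_j(t)\to t$. Let $x_j$ be random absolutely continuous curves with*

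$$\dot x_j(t)=v_j\big(t,x_j(\pi_j(t))\big),$$

*whose initial laws lie in a fixed compact set and converge narrowly to $\mu_0$. Then, for every $p\in[1,\infty)$,*

$$\sup_{t\in[0,T]}W_p\big(\operatorname{law}x_j(t),(X_t)_\#\mu_0\big)\to0.$$

*Proof.* In either case $\mu_0(R)=1$, by Theorem 1. By Gronwall's lemma, all the curves lie in one compact subset of $C([0,T];\mathbb R^n)$. By consistency and (F1), each narrow limit of their laws is carried by $\Gamma$. It has initial law $\mu_0$, so it equals $X_\#\mu_0$. On a compact metric space, narrow convergence implies convergence in $W_p$. Since each $e_t$ is $1$-Lipschitz, the result follows. ∎

For the Moreau–Yosida regularization, take $\pi_j(t)=t$ and $v_j=f-BA_{\lambda_j}$, where $\lambda_j\to0$ and $A_\lambda=\lambda^{-1}(I-(I+\lambda A)^{-1})$. These fields are consistent, because $A_\lambda(y)\in A(y-\lambda A_\lambda(y))$ and $|A_\lambda(y)|\le L(1+|y|)$. For explicit time stepping, take any Borel selection of $F$ and let $\pi_j(t)$ be the last grid point not exceeding $t$.

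**Remark 1.** If the densities of one such approximation stay uniformly bounded, then any limit is a bounded measure solution. A density bound for a single scheme thus proves convergence of all of them.

**Remark 2.** Theorem 1 also justifies the moment-SOS hierarchy for (2) (Henrion et al., 2020). Suppose that, over a closed ball containing all trajectories from $\operatorname{supp}\mu_0$, the graph of $F$ is compact and semialgebraic. Write it as a finite union of basic closed sets, and add a redundant ball constraint to each support.

The test functions $1$ and $t$ fix the masses, so each pseudo-moment is bounded independently of the relaxation order. By Putinar's theorem, every limit of feasible pseudo-moments comes from a solution of (2). For $\mu_0$ as in Theorem 2, the terminal pseudo-moments therefore converge to the moments of $(X_T)_\#\mu_0$. No density constraint has to be added to the program.

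## 5. Well-Posed System Classes

### 5.1. Systems with Bounded Compression

**Theorem 3.** *Under Assumptions 1 and 2, suppose that for some constant $c_0$,*

$$\operatorname{tr}\big(B(t,\cdot)DA_t\big)\le c_0\mathcal L^n\quad\text{for all }t.\tag{12}$$

*Then (1) has exactly one solution from every point of a dense $G_\delta$ set of full Lebesgue measure. Every compactly supported absolutely continuous initial law has exactly one measure solution.*

*Proof.* Fix a ball of initial points and localize as in Section 3.1. By the product rule, the divergence of $\chi(f-BA)$ is a bounded function minus $\chi\operatorname{tr}(B\,DA_t)$. It is therefore bounded below by a constant $-c_1\le0$, and so is the divergence of each mollification $v_j$.

In the proof of Lemma 3 we then have $\det DY_{0,t}\ge e^{-c_1t}$. Consequently $(e_t)_\#\eta^0\le e^{c_1T}\mathcal L^n$. Theorem 1, applied to $\eta^0$, shows that almost every point of the chosen ball belongs to $R$. The other assertions follow from Section 2. ∎

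Condition (12) holds in each of the following cases.

1. $A_t=\partial H_t$ with $H_t$ convex, and $B+B^\top\preceq0$. Here $DA_t$ is symmetric positive semidefinite. This includes $\dot x\in f+J\partial H_t(x)$ for every bounded Lipschitz skew-symmetric matrix field $J$.
2. $A_t$ is arbitrary and $B$ is symmetric negative semidefinite, possibly singular.
3. The system is $\dot q\in\partial_pH$, $\dot p\in\partial_q(-H)$, with $H$ finite, concave in $q$ and convex in $p$. These are the Hamiltonian inclusions of convex optimal control (Rockafellar, 1970). The operator $A=\partial_q(-H)\times\partial_pH$ is maximal monotone, $B=-\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, and the trace in (12) vanishes.

The growth bounds serve only to confine trajectories. If the data satisfy only local bounds, we can cut off on an increasing sequence of balls. It follows that, from almost every point, any two solutions agree for as long as both exist.

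### 5.2. Classification of the Coupling Matrices

Let $B$ be a constant matrix, and consider

$$\dot x\in f(t,x)-B\,\partial H(x),\tag{13}$$

where $f$ satisfies Assumption 1 and $H:\mathbb R^n\to\mathbb R$ is convex, with $\partial H$ of linear growth.

**Theorem 4.** *The following are equivalent.*

1. *For all $f$ and $H$, system (13) has a unique solution from almost every point.*
2. *For all $f$ and $H$, every compactly supported absolutely continuous initial law has a unique measure solution.*
3. *Either $B$ is symmetric positive definite, or $B+B^\top\preceq0$.*

*If these conditions fail, there are $f$, $H$, a ball $D$ and points $z_1\ne z_2$ such that every initial law on $D$ admits both $\delta_{z_1}$ and $\delta_{z_2}$ as terminal laws.*

Thus adding an arbitrarily small nonzero skew part to $B=I$ destroys well-posedness, while removing the symmetric part altogether restores it. The proof uses the following lemma.

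**Lemma 5.** *Suppose that $B\ne0$ is not symmetric positive definite. Then there are admissible $f_0$ and $H_0$, with $H_0$ smooth on a dense open set, for which (13) has two solutions from $0$ that differ at every $t>0$.*

*Proof.* *Case 1: $\langle Be,e\rangle<0$ for some $e$.* Take $f_0=0$ and $H_0=|\langle e,x\rangle|$. Both $0$ and $-tBe$ are solutions.

*Case 2: $B+B^\top\succeq0$ and $B\ne B^\top$.* Let $S$ and $\omega$ be the symmetric and skew parts of the form $(u,v)\mapsto\langle u,Bv\rangle$. In a plane on which $\omega\ne0$, choose an $S$-orthogonal basis with $\omega(e_2,e_1)=-1$. Since $S\succeq0$, we can replace it by $(\lambda e_1,\lambda^{-1}e_2)$ so that $|S(e_1,e_1)-S(e_2,e_2)|\le1$.

Put $e(\psi)=e_1\cos\psi+e_2\sin\psi$, and let $\dot e$ denote its derivative in $\psi$. Then $\langle\dot e,Be\rangle\le-1/2$, and in particular $Be\ne0$. Choose $\gamma>0$ so that $\langle e+\gamma\dot e,Be\rangle\le-1$ for all $\psi$. For small $\varepsilon>0$, the vector

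$$\xi(\psi):=\frac{Be}{|Be|}+\varepsilon(e+\gamma\dot e)$$

has norm at most $1$ for all $\psi$.

Take $H_0=|x|$ and $f_0(t)=B\xi(\gamma\log t)$ for $t>0$. The zero curve is a solution, because $\xi\in\partial H_0(0)$. The curve $x(t)=\varepsilon t\,Be(\gamma\log t)$ is another, because

$$\dot x=\varepsilon B(e+\gamma\dot e)=f_0-Bx/|x|.$$

*Case 3: $B$ is symmetric, positive semidefinite and singular.* A linear change of variables acts on $B$ by congruence, so we may take $B=\operatorname{diag}(1,\dots,1,0,\dots,0)$. Let

$$H_0=\tfrac43\big(|x_1|^{3/2}-x_n\big)_+,\qquad f_0=\big(4t,0,\dots,0,9(x_1-t^2)\big).$$

With the other coordinates zero, both $(x_1,x_n)=(t^2,0)$ and $(x_1,x_n)=(2t^2,3t^3)$ are solutions. Indeed, for $t>0$ we have $\partial_1H_0=2t$ along the first curve, while $H_0$ vanishes near the second because $2^{3/2}<3$. ∎

*Proof of Theorem 4.* If $B$ is symmetric positive definite, Gronwall's lemma for $\langle B^{-1}(x-y),x-y\rangle$ gives uniqueness from every point. If $B+B^\top\preceq0$, Theorem 3 applies. Thus 3 implies 1, and 1 implies 2 by Section 2.2.

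Suppose that 3 fails. We first concentrate a ball at one point and then let that point branch. Take $f_0,H_0$ from Lemma 5, and a unit vector $\nu$ with $\langle B\nu,\nu\rangle>0$. Choose $z$ with $\langle\nu,z\rangle>0$ such that $H_0$ is smooth near a closed ball $V$ centered at $z$. Set

$$H(x):=H_0(x)+\langle\nu,x-z\rangle_+,\qquad\Sigma:=\{x:\langle\nu,x-z\rangle=0\}.$$

Let $\Phi$ be a bounded Lipschitz field equal to $B\nabla H_0$ on $V$. With $f=\Phi+\tilde f$, the admissible velocities in $V$ are $\tilde f$ below $\Sigma$, $\tilde f-B\nu$ above $\Sigma$, and the segment between them on $\Sigma$. We use three moves.

- With $\tilde f=\frac12B\nu$, points near $z$ travel to $\Sigma$ parallel to $B\nu$ and rest there. This realizes the projection onto $\Sigma$ along $B\nu$.
- With $\tilde f=-\nu$, a subset of $\Sigma$ is translated below $\Sigma$, to a depth of twice its diameter.
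- With an affine $\tilde f$, the translated set is rotated about one of its points. It stays below $\Sigma$.

Start from a ball $D$ centered at $z$ and project it. If the image is not a point, translate it, rotate it until its affine hull contains the direction $B\nu$, and project again. Each projection lowers the dimension by one, so after $n$ projections the image is a point. All displacements are proportional to the radius of $D$, so everything stays in $V$ if $D$ is small.

Next, move this point to $0$ along a segment $y(t)$. To do so, use $f(t)=\dot y(t)+B\xi(t)$, where $\xi(t)$ is the element of least norm in $\partial H(y(t))$. Since $H=H_0$ near $0$, applying $f_0$ for a short time then leads to either of two distinct endpoints $z_1,z_2$.

Finally, rescale the total duration to $T$, which multiplies $f$ and $H$ by a positive constant. We have constructed two families of solutions that depend continuously on the initial point in $D$. Superposing each family gives the terminal laws $\delta_{z_1}$ and $\delta_{z_2}$, so 2 fails. ∎

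### 5.3. Conservative Motion on a Convex Constraint

Normal cones do not satisfy Assumption 2, but the skew-symmetric case can be reached through the gauge function. Let $S\subset\mathbb R^n$ be a compact convex set with $0$ in its interior, and let $J$ be a constant skew-symmetric matrix. A *characteristic* is a Lipschitz curve $z:\mathbb R\to\partial S$ with

$$\dot z\in J\{\xi\in\mathcal N_S(z):\langle\xi,z\rangle=1\}\quad\text{a.e.}$$

For the standard symplectic matrix, these are the generalized Reeb trajectories, up to a constant time factor. They have been studied on four-dimensional polytopes by Chaidez and Hutchings (2021). On products of convex bodies they describe Minkowski billiards (Artstein-Avidan and Ostrover, 2014).

**Theorem 5.** *For every such $S$ and $J$, there is an invariant Borel subset of $\partial S$, of full surface measure, through each point of which passes exactly one characteristic. The resulting flow preserves the cone measure $E\mapsto|\{\lambda z:0<\lambda\le1,\ z\in E\}|$.*

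*Proof.* Let $G$ be the gauge of $S$ and let $H=G^2/2$. Then $\partial H$ is positively homogeneous of degree one. On $\partial S$ it equals the normalized cone above.

Along a solution of $\dot z\in J\partial H(z)$, the convex chain rule gives $\frac d{dt}H(z)=\langle\xi,J\xi\rangle=0$. Hence the nonzero solutions are exactly the positive multiples of characteristics.

Apply Theorem 3 forward and backward in time, for all integer $T$. The points that lie on exactly one solution defined on $\mathbb R$ form a Borel cone $R_1$ of full measure. The mollified fields are divergence free, so Theorem 2 gives $(X_t)_\#(\mathcal L^n|_S)\le\mathcal L^n$. This measure is carried by $S$ and has mass $|S|$. It therefore equals $\mathcal L^n|_S$.

It follows that the cone $R_0:=\{z\in R_1:X_k(z)\in R_1\text{ for all }k\in\mathbb Z\}$ has full measure. Let $z\in R_0$, and suppose that a second solution passed through $X_t(z)$. By gluing, a second solution would pass through $X_k(z)$, for an integer $k<t$ or an integer $k>t$. This is impossible, so the whole orbit lies in $R_1$, and $R_0$ is invariant. The cone measure is equivalent to surface measure, so $R_0\cap\partial S$ has the required properties. ∎

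## 6. Examples

### 6.1. Absolute Continuity Does Not Suffice

Theorem 1 fails if the density is only required to be integrable. In the plane, take $T=4$, $f=0$ and

$$H(x)=\max_{|s|\le1}(2sx_1-s^2x_2),\qquad B\xi=(\xi_2,-\xi_1/2).$$

On the cone $|x_1|<x_2$ we have $H=x_1^2/x_2$, and the velocity is $(s^2,s)$ with $s=x_1/x_2$. Let $(u,a)$ be uniform on $(\frac12,1)\times(1,2)$. The curves

$$x(t)=\big(u(ut-a),\,|ut-a|\big)$$

solve (13) and pass through the origin at time $a/u<4$.

At every time, their law has density $2/x_2$ on a bounded part of the cone. These densities are uniformly bounded in $L^p$ for each $p<2$, and the initial density is bounded. However, $0\in\partial H(0)$, so each particle may also stop at the origin. Hence $\delta_0$ is another terminal law.

### 6.2. Oblique Sweeping

The mechanism behind Theorem 4 also occurs for normal cones. Let $J$ be the planar rotation by $\pi/2$, let $B=I+\omega J$ with $\omega\ne0$, and let $e(t)$ be the unit vector of angle $-\omega^{-1}\log t$. The sets

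$$S(t)=|t|\,\mathbb B\quad(-1\le t\le0),\qquad S(t)=[-t,t]\,e(t)\quad(0<t\le1)$$

are convex and Lipschitz in time. Consider $\dot x\in-B\,\mathcal N_{S(t)}(x)$.

For $t<0$, a point rests until the circle reaches it, and then follows $\dot x=-Bx/|x|$ to the origin. For $t>0$, every curve $x=\lambda te(t)$ with $|\lambda|\le1$ is a solution, since $\dot x=-(\lambda/\omega)BJe$. So every initial law has infinitely many evolutions, however small $\omega$ is.

## 7. Conclusion

For systems driven by an everywhere defined maximal monotone operator through an arbitrary matrix, we showed that the continuity equation can lose uniqueness only if the density becomes unbounded. This extends the superposition, regularization and time-stepping formalisms to systems that are ill posed pointwise. It also yields almost everywhere uniqueness for nonsmooth convex Hamiltonians and a complete classification of the constant coupling matrices.

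The convergence in Theorem 2 comes with no rate, because the rank-one theorem is used qualitatively. We also leave open whether the bound (4) can be weakened to an $L^p$ bound for some large finite $p$.

## Appendix A. Proof of Lemma 1

Below, $c$ denotes constants that depend only on $n$. Subtracting a constant vector, we may assume that $U$ has mean zero on $3\mathbb B$. The Poincaré inequality gives

$$\int_{3\mathbb B}|U|\le c\,|DU|(3\mathbb B),\qquad\int_{3\mathbb B}|\Pi U|\le c\,|\Pi DU|(3\mathbb B).$$

Let $\xi\in U(y)$, let $e$ be a unit vector, and let $W\subset\mathbb B$ be an ellipsoid centered at $e/2$. Averaging the monotonicity inequality over $W$ gives

$$\tfrac12\langle\xi,e\rangle\le\frac1{|W|}\int_W\langle U(y+w),w\rangle\,dw.\tag{14}$$

For $|y|\le2$ and $\xi\ne0$, take $e=\xi/|\xi|$ and $W=\frac12(e+\mathbb B)$. Then (14) shows that

$$\sup\{|\xi|:\xi\in U(2\mathbb B)\}\le c\,|DU|(3\mathbb B).$$

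This proves the first bound, which is classical.

For $|y|\le1$ and $\Pi\xi\ne0$, take $e=\Pi\xi/|\Pi\xi|$ and $W=\frac12\big(e+(\delta\,\nu\otimes\nu+\Pi)\mathbb B\big)$. Then $|W|=c\delta$, and $|w_1|\le\delta$ on $W$. By the previous estimate, for a.e. $w\in W$,

$$\langle U(y+w),w\rangle\le c\,\delta\,|DU|(3\mathbb B)+|\Pi U(y+w)|.$$

Inserting this in (14) gives

$$|\Pi\xi|\le c\,\delta\,|DU|(3\mathbb B)+c\,\delta^{-1}|\Pi DU|(3\mathbb B).$$

The second bound follows from the triangle inequality. ∎
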